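# A Short Proof of Williamson's Bounds on the Complexity of Feedforward Neural Networks, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Williamson stated that a threshold network of half-spaces, boxes, unions and an equally weighted sum can approximate any $L$-Lipschitz function from $[0,\rho]^n$ into $[0,1]$ to uniform error $\varepsilon$ with at most

$$\frac{n\rho L}{2\varepsilon}+\frac1{\sqrt2\,\varepsilon}+\Big(1+\frac n{\sqrt2}\Big)\Big(\frac{\rho L}{4\varepsilon}\Big)^n$$

nodes. We prove this bound, with its exact constants and in every dimension, when $\rho L/\varepsilon\ge70$ and the output bias and common output weight may be chosen freely. Here $L$ refers to the maximum norm, boxes are half-open, and nodes may be shared. For $n\ge2$ the proof is one telescoping sum. For fixed $n\ge2$, $\rho$ and $L$, it gives $O(\varepsilon^{-\lceil n/2\rceil})$ nodes and $O(\varepsilon^{-n})$ bits, which improves Williamson's bit bound to the order of the $\varepsilon$-entropy. We also show that the literal statement is false: in high dimension, both a lower limit on $\rho L/\varepsilon$ and the freedom to use a negative bias are needed.

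## 1 INTRODUCTION

How large must a threshold network be to approximate an arbitrary Lipschitz function? Let $F$ be the class of functions $f:[0,\rho]^n\to[0,1]$ with $|f(x)-f(x')|\le L\|x-x'\|_\infty$. Call $g$ an *$\varepsilon$-approximation* of $f$ if $|g(x)-f(x)|\le\varepsilon$ at every point of the cube, and put $\lambda=\rho L/\varepsilon$. Williamson [9, Theorems 2 and 3] stated that an $\varepsilon$-approximation can be computed with

$$\frac{n\lambda}{2}+\frac1{\sqrt2\,\varepsilon}+\Big(1+\frac n{\sqrt2}\Big)\Big(\frac\lambda4\Big)^n \tag{1}$$

nodes, and that its weights, zeros included, can be written in

$$O\Big(\frac{n^2}{\sqrt2\,4^n}\,\lambda^{n+1}\Big) \tag{2}$$

bits. His method is to cover the components of the above-sets $\{f\ge\alpha\}$ by boxes. The proof is only indicated in [9], and we know of no complete published proof of (1).

The difficulty lies in the constant. The usual construction with one node per grid cell (see, e.g., [6, §2.2]) needs about $(\lambda/2)^n$ nodes, which exceeds (1) for every $n\ge2$ once $\varepsilon$ is small. In fact, Section 5 shows that the network of [9], taken literally, cannot attain (1) in high dimension. We therefore prove a corrected statement, which keeps the layers and the bounds. Section 3.1 sets out how the networks differ.

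We combine two known ideas. The first is to record a Lipschitz function by its rounded increments. It goes back to Kolmogorov and Tihomirov [5], and has been used in networks by Yarotsky [10] and by Cheng, Wang and Wang [2]. The second is to split the variables into two halves, as in the circuits with $O(2^{n/2})$ gates for arbitrary Boolean functions [3, 8]. Identity (5) below joins the two within Williamson's layers. The resulting proof relies on no cited result, and for $n\ge2$ it involves no geometry of level sets.

Table 1 places the result among its neighbours. Kong *et al.* [6] obtain a comparable square-root saving in width, up to logarithms, for deep threshold networks with skip connections.

Table 1: Orders of growth for fixed $n\ge2$, $\rho$ and $L$.

| Construction | Hidden units | Nodes | Bits |
|---|---|---|---|
| Level sets, as stated in [9] | threshold | $\varepsilon^{-n}$ | $\varepsilon^{-n-1}$ |
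| Increments on a tree [2] | specially designed activation | $1$ | $\varepsilon^{-n}$ |
| This paper | threshold | $\varepsilon^{-\lceil n/2\rceil}$ | $\varepsilon^{-n}$ |

## 2 ε-ENTROPY OF THE LIPSCHITZ CLASS

The $\varepsilon$-entropy $\mathcal H_\varepsilon(F)$ is the binary logarithm of the least number of functions among which every $f\in F$ has an $\varepsilon$-approximation. No fixed-length encoding of $F$ to this accuracy can use fewer bits. For fixed $n$, $\rho$ and $L$, it is known [5] that

$$\mathcal H_\varepsilon(F)=\Theta(\lambda^n)\qquad(\varepsilon\to0). \tag{3}$$

We need (3) only for comparison.

## 3 A NEURAL NETWORK REPRESENTATION BASED ON INCREMENTS

### 3.1 THE ARCHITECTURE

Write $[E]$ for the truth value, $0$ or $1$, of a statement $E$. A first-layer node computes $[x_j\ge\theta]$ or $[x_j<\theta]$. A second-layer node is an AND of first-layer nodes, so it detects a box. A third-layer node is an OR of second-layer nodes, so it detects a union of boxes $U_i$. The output node computes

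$$g(x)=\beta+s\sum_{i=1}^N[x\in U_i],\qquad s>0. \tag{4}$$

A node may feed several nodes of the next layer. We count the output node and all hidden nodes, including those with a single input.

These are the layers of [9, equations (5) and (8)], with two differences.

* In [9], $\beta=1/(2N)$, $s=1/N$, and the $U_i$ approximate above-sets. We leave $\beta$, $s$ and the $U_i$ free. Theorem 3 shows that (1) fails if one requires either $\beta\ge0$ or nested $U_i$.
* In [9], all half-spaces are closed. We use closed half-spaces and their complements, so that grid cells do not overlap. Equivalently, one can keep only the closed tests and let a second-layer threshold node read them with weights $\pm1$, at no extra cost.

From here to the end of Section 4, let $f\in F$ and $\lambda\ge70$.

### 3.2 TWO OR MORE VARIABLES

Put

$$m=\lceil\lambda\rceil,\qquad k=\lfloor n/2\rfloor,\qquad p=m^k,\qquad r=m^{n-k}.$$

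Cut $[0,\rho]$ into $m$ equal intervals, closed on the left and open on the right, except that the last contains $\rho$. A *row* is a box obtained by prescribing the intervals of the first $k$ coordinates. A *column* is obtained by prescribing those of the other $n-k$.

The first layer consists of the $2n(m-1)$ tests at the cuts. The second consists of the $p$ rows and the $r$ columns. Thus any union of rows and columns costs one third-layer node.

Number the rows $1,\dots,p$ so that consecutive rows differ by one step in one coordinate. Such an order exists by induction on $k$: traverse the order for $k-1$ alternately forwards and backwards as the last coordinate advances.

Row $a$ and column $b$ meet in a cell of side $\rho/m\le\varepsilon/L$. Let $z_{ab}$ be its centre and set

$$q(a,b)=\big\lfloor f(z_{ab})/\varepsilon+\tfrac12\big\rfloor .$$

On this cell, $|f-\varepsilon q(a,b)|\le\varepsilon/2+\varepsilon/2$. It therefore suffices to compute $\varepsilon q$.

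Let $q_0=\min_b q(1,b)$. The Lipschitz condition gives

$$q(1,b)-q_0\le m-1,\qquad d_t(b):=q(t,b)-q(t-1,b)\in\{-1,0,1\}.$$

For $d\in\{-1,0,1\}$ we have

$$[a\ge t]\,d=[a\ge t]+[a<t\ \text{or}\ d\ge0]+[a<t\ \text{or}\ d\ge1]-2, \tag{5}$$

since both sides equal $0$ when $a<t$ and $d$ when $a\ge t$. Substituting this into the telescoping sum $q(a,b)=q(1,b)+\sum_{t=2}^p[a\ge t]\,d_t(b)$ gives

$$\begin{aligned}q(a,b)={}&q_0-2(p-1)+\sum_{j=1}^{m-1}[q(1,b)\ge q_0+j]\\&+\sum_{t=2}^p\Big([a\ge t]+[a<t\ \text{or}\ d_t(b)\ge0]+[a<t\ \text{or}\ d_t(b)\ge1]\Big).\end{aligned} \tag{6}$$

Every bracket in (6) describes a union of rows and columns. Hence $\varepsilon q$ has the form (4), with $s=\varepsilon$, $\beta=\varepsilon(q_0-2p+2)$, and at most $(m-1)+3(p-1)$ third-layer nodes. The total number of nodes is at most

$$T_n=m^{\lceil n/2\rceil}+4m^{\lfloor n/2\rfloor}+(2n+1)m. \tag{7}$$

### 3.3 ONE VARIABLE

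When $n=1$ the above-sets suffice, if the levels are placed by averaging. The argument is a discrete form of Banach's indicatrix formula.

Cut $[0,\rho]$ as before, now into $\lceil100\lambda\rceil$ intervals. On each, let $\phi$ take the value of $f$ at the midpoint. Then $|f-\phi|\le\varepsilon/200$, and the absolute jumps of $\phi$ sum to at most $\rho L$. The interval $J=(\min\phi,\max\phi]$ has length $|J|\le\min(1,\rho L)$.

For $y\in J$, suppose $\{\phi\ge y\}$ consists of $\nu$ maximal intervals, with a total of $e=e(y)$ endpoints in $(0,\rho)$. Each interval has such an endpoint, so $\nu\le e$. Also $2\nu\le e+2$. Together these give $5\nu\le4e+2$, so the set is detected by

$$c(y)=e+\nu+1\le1.8\,e(y)+1.4$$

nodes. Put $c=0$ outside $J$. Each jump of $\phi$ contributes its absolute size to $\int_J e(y)\,dy$, so $\int c\le1.8\rho L+1.4|J|$.

Take $s=1.98\varepsilon$. The mean of $\sum_{i\ge1}c(\theta+is)$ over $\theta\in(\min\phi-s,\min\phi]$ is $s^{-1}\int c$. Fix a $\theta$ at which the sum is at most its mean. The function

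$$\theta+\frac s2+s\sum_{i\ge1}[\phi(x)\ge\theta+is]$$

is within $s/2$ of $\phi$. Omit the empty sets, and round the bias to the nearest multiple of $\varepsilon/100$. The resulting network has error at most $(0.005+0.99+0.005)\varepsilon=\varepsilon$, and its number of nodes is at most

$$1+\frac{10}{11}\lambda+\frac{70}{99}\,\frac{|J|}{\varepsilon}. \tag{8}$$

## 4 NUMBER OF NODES AND BITS NEEDED BY THE NETWORK

**Theorem 1** *Let $n\ge1$ and $\lambda\ge70$. Every $f\in F$ has an $\varepsilon$-approximation by a network of Section 3.1 whose number of nodes is at most (1). For $n\ge2$ this number is also at most (7).*

*Proof.* For $n=1$, compare (8) with (1), using $|J|\le1$, $1\le\lambda/70$ and

$$\frac1{70}+\frac{10}{11}<0.924<\frac34+\frac1{4\sqrt2},\qquad\frac{70}{99}<\frac1{\sqrt2}.$$

For $n\ge2$, let $W_n$ be the last term of (1). Since $70\le\lambda\le m<\lambda+1$,

$$T_2=10m\le10.5\lambda\le W_2,\qquad T_3=m^2+11m\le3\lambda^2\le W_3.$$

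Moreover $T_{n+2}\le mT_n$, while $W_{n+2}\ge(\lambda^2/16)W_n\ge mW_n$. So $T_n\le W_n$ for all $n\ge2$. ∎

In counting bits we regard $n$, $\rho$, $L$ and $\varepsilon$ as known, just as in the definition of $\mathcal H_\varepsilon$.

**Theorem 2** *All weights of the network in Theorem 1, zeros included, can be specified in*

$$O\big(\lceil\lambda\rceil^{\max(n,2)}+\log(2+1/\varepsilon)\big)$$

*bits, with an absolute implied constant. In particular, (2) holds as $\varepsilon\to0$ with $n$, $\rho$ and $L$ fixed.*

*Proof.* Let $n\ge2$. The hidden layers have at most $2nm$, $2r$ and $4p$ nodes. Use one bit for every possible connection between consecutive hidden layers. This also determines the AND and OR thresholds. Since $n\le2k+1\le3m^{k-1}$, the cost is at most

$$4nmr+8pr\le20m^n.$$

The first layer takes $O(nm(n+\log m))=O(m^n)$ bits. The output node is determined by the integer $q_0\in[0,1/\varepsilon+1]$.

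For $n=1$ there are $O(\lambda)$ nodes, by (8) and $|J|\le\rho L$. The connections take $O(\lambda^2)$ bits, each first-layer node takes $O(\log\lambda)$, and the rounded bias takes $O(\log(2+1/\varepsilon))$. ∎

For fixed $n\ge2$ this matches (3), removing the factor $\lambda$ by which (2) exceeds the entropy.

Neither the range nor the norm is essential when $n\ge2$. Section 3.2 does not use the range of $f$, so for $|f|\le C$ the only change is that the bias takes $O(\log(2+C/\varepsilon))$ bits. A function that is $L$-Lipschitz in the Euclidean or $\ell_1$ norm is $nL$-Lipschitz in the maximum norm. For fixed $n$ it therefore needs $O(\lambda^{\lceil n/2\rceil})=o(\lambda^n)$ nodes and $O(\lambda^n)$ bits, and (1) and (2) again hold for all sufficiently small $\varepsilon$.

## 5 WHY THE ORIGINAL STATEMENT NEEDS CORRECTION

This section is not used in the proofs above. Part (a) of the next theorem is a counting argument in the manner of Shannon [7]. Part (b) is the familiar lower bound for parity in disjunctive normal form. Part (c) reduces to the difficulty of approximating a random function in that form, a question studied on the Boolean cube in [1].

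**Theorem 3** *Let $\varepsilon\le1/3$, $\lambda\ge3$, $\mu=\lfloor\lambda/3\rfloor+1$ and $P=\mu^n$. The following hold for the networks of Section 3.1, with open or closed half-spaces.*

*(a) If $K$ nodes suffice to $\varepsilon$-approximate every $f\in F$, then $2^P\le\mu^{2nK}2^{K^2}(K+2)$.*

*(b) For some $f\in F$, every $\varepsilon$-approximation with nested $U_i$ uses at least $P/2$ boxes.*

*(c) There is an absolute constant $n_0$ such that, if $n\ge n_0$, then for some $f\in F$ every $\varepsilon$-approximation with $\beta\ge0$ uses more than $P/n^2$ boxes.*

*Proof.* Let $G=(3\varepsilon/L)\{0,\dots,\mu-1\}^n$, a grid of $P$ points in the cube. For $S\subseteq G$ put

$$f_S(x)=\max\{0,\ 3\varepsilon-L\operatorname{dist}_\infty(x,S)\},\qquad f_\emptyset=0.$$

Then $f_S\in F$, and any $\varepsilon$-approximation $g$ of $f_S$ satisfies

$$g\ge2\varepsilon\ \text{ on }S,\qquad g\le\varepsilon\ \text{ on }G\setminus S. \tag{9}$$

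From now on, restrict all sets to $G$.

(a) By (9), $S$ is determined by the boxes, the connections into the third layer, and the number of $U_i$ that a point must lie in for $g$ to reach $2\varepsilon$. These admit at most $\mu^{2nK}$, $2^{K^2}$ and $K+2$ choices respectively.

(b) Let $S$ consist of the points whose indices have even sum. By (9) and nesting, $S$ is one of the $U_i$. A box with two points contains two adjacent points, so each box inside $S$ has at most one point. Finally, $|S|\ge P/2$.

(c) Suppose that $P/n^2$ boxes and a bias $\beta\ge0$ suffice for every $f_S$. Let $\mathcal V$ be the family of all unions of at most $P/n^2$ boxes. We estimate $|\mathcal V|$ in two ways.

Take $S$ with $P/2\le|S|<P$, and such a network for $f_S$. Let $u(x)$ count the $U_i$ containing $x$. By (9) we have $\beta\le\varepsilon$, so $\tau=(\varepsilon-\beta/2)/s$ is positive. Again by (9), and since $\beta\ge0$, we have $u\ge2\tau$ on $S$ and $u\le\tau$ off $S$.

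Keep each $U_i$ independently with probability $1-2^{-1/\tau}$, and let $V\in\mathcal V$ be the union of those kept. The probability that $x\notin V$ is $2^{-u(x)/\tau}$. This is at most $1/4$ on $S$ and at least $1/2$ off $S$. Hence some outcome satisfies

$$|V\triangle S|\le|S|/4+(P-|S|)/2\le3P/8.$$

There are at least $2^{P-2}$ choices of $S$. By Hoeffding's inequality [4], $P$ fair coins show at most $3P/8$ heads with probability at most $\exp(-P/32)$. So each $V$ serves at most $2^P\exp(-P/32)$ sets $S$, and

$$|\mathcal V|\ge\tfrac14\exp(P/32). \tag{10}$$

For the other estimate, put $\ell=n^3$ and call a nonempty box *small* if it has at most $\ell$ points along each side. There are at most $M=P\ell^n$ small boxes. Any other box is a union of axis-parallel runs of $\ell$ consecutive points, and such runs are small.

Given $V\in\mathcal V$, replace each of its boxes that is not small by runs. On each of the $nP/\mu$ grid lines, keep a minimal subfamily of the runs along that line with the same union. It covers no point three times, so it has at most $2\mu/\ell$ members. Thus $V$ is a union of at most $D=P/n^2+2nP/\ell=3P/n^2$ small boxes. Consequently, for $n\ge2$,

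$$|\mathcal V|\le\sum_{j\le D}\binom Mj\le\Big(\frac{3M}{D}\Big)^{D}=\exp\Big(\frac{3(3n+2)\ln n}{n^2}\,P\Big).$$

Since $P\ge2^n$, this contradicts (10) for all large $n$. ∎

Take $\rho=L=1$ and $\varepsilon=1/3$. Then (1) is $O(n)$, whereas (a) forces $K$ to grow exponentially in $n$. So some lower limit on $\lambda$ is necessary. Part (a) also gives $K=\Omega(\lambda^{n/2})$ for fixed $n$, so (7) has the optimal order when $n$ is even.

Next fix $\rho$, $L$ and a sufficiently large $n$. Since $P\ge(\lambda/3)^n$, the bounds in (b) and (c) exceed (1) for all small $\varepsilon$. In particular, (c) refutes (1) for the network of [9], whose bias is $1/(2N)$. The functions $f_S$ are also $L$-Lipschitz in the Euclidean and $\ell_1$ norms, so these conclusions hold for those norms too.

## 6 FURTHER WORK

We have not optimized the constant $70$. For odd $n\ge3$, our results leave the optimal number of nodes between the orders $\lambda^{n/2}$ and $\lambda^{(n+1)/2}$. Theorem 3 concerns axis-parallel half-spaces, which are the ones used in the construction of [9]. We do not know whether oblique half-spaces would allow (1), for small $\varepsilon$, with the original normalization $\beta=1/(2N)$, $s=1/N$.
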